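\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[numbers]{natbib}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[a4paper, left=1.1in, right=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\TV}[1]{\norm{#1}_{\mathrm{TV}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Exact Convergence Rates for Metropolis-Hastings Samplers in Wasserstein Distances at Every Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brown and Jones proved that a sufficiently regular Metropolis-Hastings independence sampler has the same exact convergence rate in total variation and in weaker Wasserstein distances, from every initial point.
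We extend this to Metropolis-Hastings samplers with arbitrary bounded proposal densities, including random walk Metropolis and the Metropolis-adjusted Langevin algorithm.
With no assumption on the target density, the total variation rate exists at every point, and the $t$-th root of the Wasserstein distance converges to it outside a set of times whose reciprocals are summable.
No times need to be removed if the joint density of the state and the proposal is H\"older continuous in $L^1$.
Both statements are sharp: every set of times with summable reciprocals can be exceptional, and no modulus of continuity weaker than all H\"older moduli suffices.

For independence samplers, we also replace the known upper and lower bounds on the worst-case Wasserstein distance by an exact asymptotic constant, without regularity assumptions.
\end{abstract}

\section{Introduction}

The Metropolis-Hastings algorithm \citep{Hastings1970, Metropolis1953} is a standard way to sample from a distribution $\Pi$ on $\R^d$.
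Its best-known forms are the independence (MHI) sampler, random walk Metropolis (RWM), and the Metropolis-adjusted Langevin algorithm (MALA).
A simulation usually starts from one chosen point $\theta$, and the error of its law $P^t(\theta,\cdot)$ is measured in total variation or in a Wasserstein distance.
A Wasserstein distance can be far smaller than total variation, so it is natural to ask whether it can decay at a better geometric rate.

Exact answers have been available for the MHI sampler.
Let $\e^*$ be the infimum of the ratio of the proposal density to the target density.
The classical bound on the total variation rate is $1-\e^*$ \citep{Mengersen1996, Tierney1994}.
Wang \citep{Wang2022} showed that this is exact in the worst case and, under Lipschitz conditions, at every point.
Brown and Jones \citep{BrownJones2024} carried both conclusions over to Wasserstein distances.
Their Theorem~1 places the worst-case distance between two multiples of $(1-\e^*)^t$ under semicontinuity conditions.
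Their Theorem~3 gives the rate $1-\e^*$ at every point when the densities are bounded and locally Lipschitz and the infimum is attained.
Both pointwise results rest on the explicit transition probabilities of the MHI sampler \citep{Smith1996}, which have no counterpart for RWM or MALA.
Later work on the MHI sampler treats unbounded weights \citep{Deligiannidis2024} and high dimensions \citep{Brown2026b}.

For other samplers, the known comparisons are of a different kind.
For reversible chains, a geometric rate shared by a large class of initial distributions bounds the spectral radius.
This holds for total variation \citep{Roberts2001} and for Wasserstein distances; see \citep[Proposition 2.8]{Hairer2014}, which is credited there to F.-Y. Wang, and \citep[Proposition 2]{BrownJonesLB}.
Other consequences of weak convergence rates are studied in \citep{Brown2026a}.
The spectral radius does not determine the rate from a given point, which can be strictly smaller.
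One-shot coupling \citep{Madras2010} converts a Wasserstein bound from a given point, but it needs $P(x,\cdot)$ and $P(y,\cdot)$ to be close in total variation for nearby $x, y$, and rejections prevent this.
There are also pointwise Wasserstein lower bounds in terms of the rejection probability \citep[Theorem 3]{BrownJonesLB}, but these do not identify the rate.

We show that equality of the two rates is a property of Metropolis-Hastings samplers in general.
Theorem~\ref{thm:main} identifies the common rate at each point as the larger of the rejection probability and a local spectral radius.
It requires no drift, contraction, convexity, or irreducibility condition.
Without any smoothness, the Wasserstein distance can be exponentially smaller than total variation only on a set of times $E$ with $\sum_{t\in E}1/t<\infty$.
An integrated H\"older condition, which allows discontinuous targets, removes these times.
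Theorem~\ref{thm:sharp} shows that both conclusions are optimal, even for MHI samplers on an interval.
In particular, \citep[Theorem 3]{BrownJones2024} becomes false if its regularity assumptions are simply dropped.

The proof writes the bias of a test function as a moment sequence of a signed measure, with the rejection atom absorbed into that measure.
We then use a theorem on bounded moments that goes back to Mikusi\'nski and Ryll-Nardzewski \citep{Mikusinski1953}.
The first counterexample uses the coefficient estimate of Clarkson and Erd\H{o}s \citep{Clarkson1943} for M\"untz polynomials.
These two tools are classical, and we prove the versions we need.

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:main} gives the main theorem and applies it to RWM and MALA in Bayesian generalized linear models.
Section~\ref{sec:mhi} sharpens both theorems of \citep{BrownJones2024} for the MHI sampler, Section~\ref{sec:sharp} gives the counterexamples, and Section~\ref{sec:final} concludes.
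The longer proofs and the technical lemmas are in the appendices.

\section{Metropolis-Hastings samplers and Wasserstein distances}
\label{sec:prelim}

Let $\Pi$ have a finite Borel Lebesgue density $\pi$ on $\R^d$, and let $\Theta=\{\pi>0\}$.
Let $q:\Theta\times\R^d\to[0,\infty)$ be Borel, with each $q(x,\cdot)$ a probability density.
For $x,y\in\Theta$, put
\[
k(x,y)=\min\left\{\frac{q(x,y)}{\pi(y)},\frac{q(y,x)}{\pi(x)}\right\},
\qquad
R(x)=1-\int k(x,y)\,\Pi(dy).
\]
The Metropolis-Hastings kernel is
\[
P(x,dy)=k(x,y)\,\Pi(dy)+R(x)\,\delta_x(dy).
\]
We write $\mu\varphi=\int\varphi\,d\mu$, and $g\Pi$ for the measure with density $g$ with respect to $\Pi$.
The norm of $L^p(\Pi)$ is $\norm{\cdot}_p$, whereas $\norm{\cdot}_{L^p}$ refers to Lebesgue measure.
Since $k$ is symmetric, $P$ is a self-adjoint contraction of $L^2(\Pi)$ and $(g\Pi)P=(Pg)\Pi$.

Our assumption at the initial point $\theta\in\Theta$ is
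\begin{equation}
k(\theta,\cdot)\in L^2(\Pi). \tag{A}\label{A}
\end{equation}
Set $f_\theta=k(\theta,\cdot)-(1-R(\theta))$ and $\sigma_\theta=\norm{f_\theta}_2$.
Since $k(\theta,y)\le q(y,\theta)/\pi(\theta)$ and $\norm{k(\theta,\cdot)}_1\le1$,
\[
\sigma_\theta^2\le\norm{k(\theta,\cdot)}_2^2\le\sup_{y\in\Theta}q(y,\theta)/\pi(\theta).
\]
Thus \eqref{A} holds at every point, for every target, if $q$ is bounded or if the sampler is an MHI sampler.
Define
\begin{equation}
b(\theta)=\lim_{t\to\infty}\norm{P^tf_\theta}_2^{1/t},
\qquad
r(\theta)=\max\{R(\theta),b(\theta)\}.
\label{eq:rate}
\end{equation}
By the spectral theorem the limit exists, and $\norm{P^tf_\theta}_2\le\sigma_\theta b(\theta)^t$.
Indeed, $b(\theta)$ is the largest modulus in the support of the spectral measure of $f_\theta$, or $0$ if $f_\theta=0$.

Throughout, $\rho$ is a lower semicontinuous metric on $\R^d$, and $\W_\rho(\mu,\nu)$ is the infimum of $\int\rho\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$.
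The basic example is $\rho_0(x,y)=\min\{|x-y|,1\}$.
Let $\Lip_\rho$ be the class of $\rho$-Lipschitz Borel functions $\R^d\to[0,1]$.
For a finite signed measure $\mu$ of total mass zero, put $\TV{\mu}=\sup_B|\mu(B)|$.
Then
\begin{equation}
\TV{\mu}=\sup_{\varphi\in\Lip_\rho}|\mu\varphi|.
\label{eq:norming}
\end{equation}
To see this, note that for nonempty compact $K$ the function $\rho(\cdot,K)$ is lower semicontinuous and positive off $K$.
Hence the functions $(1-n\rho(\cdot,K))_+\in\Lip_\rho$ decrease to the indicator $I_K$, and \eqref{eq:norming} follows by inner regularity.

When $\theta$ and $\rho$ are understood, we abbreviate
\[
\mu_t=P^t(\theta,\cdot)-\Pi,
\qquad
w_t=\W_\rho(P^t(\theta,\cdot),\Pi).
\]
If $\varphi$ is bounded, Borel, and $C$-Lipschitz for $\rho$, then $|\mu_t\varphi|\le Cw_t$.

\section{Exact convergence rates at arbitrary initializations}
\label{sec:main}

Call $S\subseteq\N=\{1,2,\ldots\}$ \emph{thin} if $\sum_{t\in S}1/t<\infty$.
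Thin sets have density zero.
Call a probability density $g$ \emph{$L^1$-H\"older} if there are $L<\infty$ and $\alpha\in(0,1]$ with
\[
\norm{g(\cdot+z)-g}_{L^1}\le L|z|^\alpha\quad\text{for all }z.
\]
Let $J(x,y)=\pi(x)q(x,y)$, extended by zero for $x\notin\Theta$.
This is a probability density on $\R^{2d}$.

\begin{theorem}
\label{thm:main}
Let $\theta\in\Theta$ satisfy \eqref{A}, and let $\rho(\theta,\cdot)\in L^2(\Pi)$.
\begin{enumerate}
\item[(i)] The total variation rate exists and
\[
\lim_{t\to\infty}\TV{P^t(\theta,\cdot)-\Pi}^{1/t}=r(\theta).
\]
\item[(ii)] There is a thin set $E$ such that
\[
\limsup_{t\to\infty}\W_\rho(P^t(\theta,\cdot),\Pi)^{1/t}
=\lim_{t\to\infty,\ t\notin E}\W_\rho(P^t(\theta,\cdot),\Pi)^{1/t}=r(\theta).
\]
\item[(iii)] If $J$ is $L^1$-H\"older and $\rho$ dominates a positive multiple of $\rho_0$, then
\[
\lim_{t\to\infty}\W_\rho(P^t(\theta,\cdot),\Pi)^{1/t}=r(\theta).
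\]
\end{enumerate}
\end{theorem}

The moment condition holds for all bounded metrics, and for the Euclidean metric when $\Pi$ has a second moment.

In this generality the rate does depend on the initial point.
Let $\Pi$ be uniform on $[0,1)$.
Propose uniformly on $[0,1)$ from $x<1/2$, and uniformly on $[-1/2,1/2)$ from $x\ge1/2$.
For $\theta<1/2$ we have $P(\theta,\cdot)=\Pi$, so $r(\theta)=0$.
For $\theta\ge1/2$ we have $R(\theta)=1/2$ and $Pf_\theta=0$, so $r(\theta)=1/2$.

The upper bounds in Theorem~\ref{thm:main} are elementary.
Write $a=R(\theta)$, $f=f_\theta$, $\sigma=\sigma_\theta$, and $r=r(\theta)$.
Since $(\delta_\theta-\Pi)P=a(\delta_\theta-\Pi)+f\Pi$, we have
\begin{equation}
\mu_{t+1}-a\mu_t=(P^tf)\Pi,
\qquad
\mu_t=a^t(\delta_\theta-\Pi)+u_t\Pi,
\qquad
u_t=\sum_{j=0}^{t-1}a^{t-1-j}P^jf.
\label{eq:decomp}
\end{equation}
Here $\norm{u_t}_2\le\sigma tr^{t-1}$.
Leaving the common mass in place and coupling the remainders independently shows that $w_t\le\int\rho(\theta,\cdot)\,d|\mu_t|$.
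Therefore
\begin{equation}
\TV{\mu_t}\le r^t+\tfrac12\sigma tr^{t-1},
\qquad
w_t\le\norm{\rho(\theta,\cdot)}_2\left(r^t+\sigma tr^{t-1}\right).
\label{eq:upper}
\end{equation}
All three lower bounds come from the next proposition.

\begin{proposition}
\label{prop:core}
Assume \eqref{A}.
Let $c\in(0,1)$ and let $S\subseteq\N$ be a set that is not thin.
If $\sup_{t\in S}c^{-t}|\mu_t\varphi|<\infty$ for each $\varphi\in\Lip_\rho$, then $r(\theta)\le c$.
\end{proposition}

\begin{proof}
Passing to a subset that is not thin, assume the elements of $S$ are at least $2$ and have a common parity.
For a bounded Borel function $\varphi$, the spectral theorem gives a signed measure $\nu_\varphi$ on $[-1,1]$ with
\[
\int\varphi\,P^jf\,d\Pi=\int s^j\,\nu_\varphi(ds)\quad(j\ge0),
\qquad
|\nu_\varphi|([-1,1])\le\sigma\norm{\varphi}_2.
\]
Fix $\varphi\in\Lip_\rho$, and note the identities
\[
a^t=t\int_0^as^{t-1}\,ds,
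\qquad
\sum_{j=0}^{t-1}a^{t-1-j}s^j=t\int_0^1(a+\tau(s-a))^{t-1}\,d\tau.
\]
Let $\xi$ be the sum of two signed measures on $[-1,1]$.
The first is $\varphi(\theta)-\Pi\varphi$ times Lebesgue measure on $[0,a]$.
The second is the image of $\nu_\varphi(ds)\,d\tau$ under $(s,\tau)\mapsto a+\tau(s-a)$, where $\tau\in[0,1]$.
By \eqref{eq:decomp},
\[
\mu_t\varphi=t\int s^{t-1}\,\xi(ds)\quad(t\ge1),
\qquad
|\xi|([-1,1])\le1+\sigma.
\]
Lemma~\ref{lem:moments}, applied along $S-1$, gives $|\mu_t\varphi|\le(1+\sigma)tc^{t-1}$ for every $t\ge2$ of the chosen parity.
This bound does not involve the Lipschitz constant of $\varphi$, so by \eqref{eq:norming} it also bounds $\TV{\mu_t}$.
As $\TV{\mu_t}$ is nonincreasing, $\TV{\mu_t}=O(tc^t)$ along all integers.

Since $\mu_t(\{\theta\})=a^t$, it follows that $a\le c$.
The first identity in \eqref{eq:decomp} gives $\norm{P^tf}_1=O(tc^t)$.
Fix $c'\in(c,1)$.
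For any bounded Borel $\varphi$, apply Lemma~\ref{lem:moments} to $\nu_\varphi$ along the even integers.
This yields
\[
\left|\int\varphi\,P^tf\,d\Pi\right|\le\sigma\norm{\varphi}_2(c')^t\quad\text{for even }t.
\]
Bounded functions are dense in $L^2(\Pi)$, so $b(\theta)\le c'$.
Now let $c'\downarrow c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:upper}, only the lower bounds remain, and we may assume $r>0$.

(i) Suppose $\TV{\mu_t}\le c_1^t$ for all $t$ in an infinite set $T$, where $0<c_1<r$.
Choose $c\in(c_1,r)$ and $\delta>0$ with $c^{1+\delta}\ge c_1$.
By monotonicity, $\TV{\mu_n}\le c^n$ for all $n$ in
\begin{equation}
T_\delta=\N\cap\bigcup_{t\in T}[t,(1+\delta)t].
\label{eq:windows}
\end{equation}
The sum of reciprocals over the window at $t$ tends to $\log(1+\delta)$, so $T_\delta$ is not thin.
Proposition~\ref{prop:core} gives $r\le c$, a contradiction.

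(ii) Choose $c_n\in(0,r)$ increasing to $r$.
By Proposition~\ref{prop:core}, each set $S_n=\{t:w_t\le c_n^t\}$ is thin.
Remove finitely many elements from $S_n$ so that the sum of the remaining reciprocals is at most $2^{-n}$, and let $E$ be the union of the resulting sets.
Then $E$ is thin, and for each $n$ we have $w_t>c_n^t$ for all large $t\notin E$.

(iii) This is proved in Appendix~\ref{app:holder}.
\end{proof}

Proposition~\ref{prop:core} and \eqref{eq:upper} also turn asymptotic information at a single point into an explicit bound at all times.
Neither the metric nor the constant in the hypothesis appears in the conclusion.

\begin{corollary}
\label{cor:explicit}
Assume \eqref{A} and let $c\in(0,1)$.
If $\W_\rho(P^t(\theta,\cdot),\Pi)=O(c^t)$ along some set of times that is not thin, then for every $t\ge1$,
\[
\TV{P^t(\theta,\cdot)-\Pi}\le c^t+\tfrac12\sigma_\theta\,t\,c^{t-1}.
\]
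\end{corollary}

\subsection{Application: Bayesian generalized linear models}

Every density of bounded variation is $L^1$-H\"older with $\alpha=1$.
This includes continuously differentiable densities with an integrable gradient, and uniform densities on convex bodies.

\begin{corollary}
\label{cor:samplers}
For each of the following samplers, \eqref{A} holds at every point and $J$ is $L^1$-H\"older.
Hence the rates in total variation and in $\W_{\rho_0}$ exist and agree at every $\theta\in\Theta$.
\begin{enumerate}
\item RWM with $q(x,y)=g(y-x)$, where $g$ is bounded and both $\pi$ and $g$ are $L^1$-H\"older.
\item MALA with any step size, where $\pi$ is positive and twice continuously differentiable on $\R^d$ and $|\nabla\log\pi|+\norm{\nabla^2\log\pi}\in L^1(\Pi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $q$ is bounded, which gives \eqref{A}.
For RWM,
\[
\norm{J(\cdot+(z_1,z_2))-J}_{L^1}\le\norm{\pi(\cdot+z_1)-\pi}_{L^1}+\norm{g(\cdot+z_2-z_1)-g}_{L^1}.
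\]
Both terms are at most $2$, so $J$ is $L^1$-H\"older with the smaller of the two exponents.
For MALA with step size $h$, we have $J(x,y)=\pi(x)g(y-x-h\nabla\log\pi(x)/2)$ with $g$ a Gaussian density.
The chain rule and the assumption show that $\nabla J$ is integrable.
\end{proof}

Consider Bayesian logistic, probit, Poisson, or negative-binomial regression with a Gaussian prior.
These are the models for which \citep{BrownJones2024} analyzes a centered MHI sampler.
The likelihood is at most one, so the posterior density is bounded by a multiple of the prior density.
The first two derivatives of the log-likelihood grow at most exponentially, and are therefore integrable under the posterior.
Thus Corollary~\ref{cor:samplers} applies to Gaussian RWM and to MALA for all data, all step sizes, and all initial points.
By Theorem~\ref{thm:main}(iii), the Euclidean Wasserstein distance has the same rate.

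\section{Exact convergence for MHI samplers}
\label{sec:mhi}

Now let $q(x,y)=q(y)$.
As in \citep{BrownJones2024}, assume that $\{q>0\}=\Theta$ and that the proposal distribution is not $\Pi$.
Put
\[
v=q/\pi,\qquad
\e^*=\inf_\Theta v,\qquad
\e=\essinf_\Pi v,\qquad
\ell(u)=\int(v-u)_+\,d\Pi.
\]
Then $\e^*\le\e<1$ and $R(\theta)=\ell(v(\theta))$.
The function $\ell$ is Lipschitz, equals $1-u$ on $[0,\e]$, is strictly decreasing where positive, and has derivative $-\Pi(v>u)$ almost everywhere.

The formula of Smith and Tierney \citep[Theorem 1]{Smith1996}, restated in \citep[Theorem 4]{Wang2022}, reads in this notation
\begin{equation}
P^t(\theta,dy)=R(\theta)^t\delta_\theta(dy)+\left(\int_0^{\min\{v(\theta),v(y)\}}t\ell(u)^{t-1}\,du\right)\Pi(dy).
\label{eq:ST}
\end{equation}
Let $m_t(du)=t\ell(u)^{t-1}\Pi(v>u)\,du$ on $(0,\infty)$, so that $m_t((u,\infty))=\ell(u)^t$.
Let $\Pi_u=\Pi(\cdot\mid v>u)$, which is defined for $m_t$-almost every $u$ and equals $\Pi$ for $u<\e$.
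By Fubini's theorem,
\begin{equation}
\mu_t=R(\theta)^t(\delta_\theta-\Pi)+\int_0^{v(\theta)}(\Pi_u-\Pi)\,m_t(du).
\label{eq:mixture}
\end{equation}

For $\rho\le1$, \citep[Theorem 1]{BrownJones2024} bounds the worst-case distance, divided by $(1-\e^*)^t$, between the infimum and the supremum over $\theta$ of $\int\rho(\theta,\cdot)\,d\Pi$.
Its lower bound assumes semicontinuous densities and a $\sigma$-compact state space.
We remove these assumptions, raise the lower bound, and find the limit.
Define
\[
\Lambda_\eta=\sup\left\{\int\rho(\theta,\cdot)\,d\Pi:\ \theta\in\Theta,\ v(\theta)\le\e^*+\eta\right\},
\qquad
\Lambda=\lim_{\eta\downarrow0}\Lambda_\eta.
\]

\begin{theorem}
\label{thm:worst}
Let $\rho\le1$.
Then $\sup_{\theta\in\Theta}\W_\rho(P^t(\theta,\cdot),\Pi)\ge\Lambda(1-\e^*)^t$ for all $t\ge1$, and
\[
\lim_{t\to\infty}(1-\e^*)^{-t}\sup_{\theta\in\Theta}\W_\rho(P^t(\theta,\cdot),\Pi)
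=\max\{\Lambda,\ \W_\rho(\Pi_{\e^*},\Pi)\}.
\]
In particular, the limit is $\Lambda$ when $\Pi(v=\e^*)=0$.
\end{theorem}

\begin{proof}
By Kantorovich-Rubinstein duality \citep[Theorem 1.14]{Villani2003}, $\W_\rho(\mu,\nu)$ is the supremum of $(\mu-\nu)\varphi$ over bounded measurable $1$-Lipschitz functions $\varphi$.
It is therefore a seminorm of $\mu-\nu$, and this seminorm is at most $\TV{\cdot}$.

Put $\lambda=1-\e^*=\ell(\e^*)$ and $p=(R(\theta)/\lambda)^t$.
The restriction of $\lambda^{-t}m_t$ to $(\e^*,\infty)$ is a probability measure, and it gives mass $1-p$ to $(\e^*,v(\theta))$.
It concentrates at $\e^*$ as $t\to\infty$, because $\ell(u)<\lambda$ for $u>\e^*$.
Also $\TV{\Pi_u-\Pi_{\e^*}}\to0$ as $u\downarrow\e^*$.
Hence \eqref{eq:mixture} gives
\[
\lambda^{-t}\mu_t=p(\delta_\theta-\Pi)+(1-p)(\Pi_{\e^*}-\Pi)+\gamma_{t,\theta},
\]
where $\TV{\gamma_{t,\theta}}\le1-p$ and $\sup_\theta\TV{\gamma_{t,\theta}}\to0$.

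For fixed $t$, take points with $v(\theta)\to\e^*$ and $\int\rho(\theta,\cdot)\,d\Pi\to\Lambda$.
Then $p\to1$, which proves the first claim.
For fixed $\theta$ with $v(\theta)>\e^*$, we have $p\to0$ as $t\to\infty$, so $\lambda^{-t}w_t\to\W_\rho(\Pi_{\e^*},\Pi)$.
This convergence is uniform on $\{v>\e^*+\eta\}$.
On $\{v\le\e^*+\eta\}$, the triangle inequality gives $\lambda^{-t}w_t\le\max\{\Lambda_\eta,\W_\rho(\Pi_{\e^*},\Pi)\}+o(1)$ uniformly.
Let $t\to\infty$ and then $\eta\downarrow0$.
\end{proof}

Next we evaluate \eqref{eq:rate}.
For MHI samplers, a condition on a single open set is also enough to exclude exceptional times.

\begin{theorem}
\label{thm:mhi}
For every $\theta\in\Theta$, we have $r(\theta)=1-\min\{v(\theta),\e\}$.
Moreover, $\W_{\rho_0}(P^t(\theta,\cdot),\Pi)^{1/t}\to r(\theta)$ for every $\theta\in\Theta$ under either of the following conditions.
\begin{enumerate}
\item[(a)] Both $\pi$ and $q$ are $L^1$-H\"older.
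\item[(b)] There are $\e'>\e$ and an open set $U$ with $\Pi(U)>0$ such that $v\ge\e'$ holds $\Pi$-almost everywhere on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $v(\theta)\le\e$, then $\mu_t=(1-v(\theta))^t(\delta_\theta-\Pi)$ by \eqref{eq:mixture}, and all claims follow.
Suppose $v(\theta)>\e$.
Then \eqref{eq:mixture} gives $\TV{\mu_t}\le\ell(\e)^t=(1-\e)^t$.

Choose $\e<u_1<u_0<v(\theta)$ with $\Pi(v>u_0)>0$.
Let $0\le\varphi\le1$ vanish $\Pi$-almost everywhere on $\{v\le u_0\}$, with $\Pi\varphi>0$.
For $u\le u_0$ we have $\Pi_u\varphi=\Pi\varphi/\Pi(v>u)$, so $(\Pi_u-\Pi)\varphi\ge\Pi(v\le u)\,\Pi\varphi$.
The remaining terms of \eqref{eq:mixture} have total weight $\ell(u_0)^t$.
Consequently,
\[
\mu_t\varphi\ge\Pi(v\le u_1)\,\Pi\varphi\,\left[\ell(u_1)^t-\ell(u_0)^t\right]-\ell(u_0)^t.
\]
Letting $t\to\infty$ and then $u_1\downarrow\e$ gives $\liminf_t|\mu_t\varphi|^{1/t}\ge1-\e$.

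The choice $\varphi=I_{\{v>u_0\}}$ and Theorem~\ref{thm:main}(i) identify $r(\theta)$.
Under (b), take $u_0<\e'$ and $\varphi=\rho_0(\cdot,U^c)$, which is $1$-Lipschitz.
Under (a), $J(x,y)=\pi(x)q(y)$ is $L^1$-H\"older and Theorem~\ref{thm:main}(iii) applies.
\end{proof}

Condition (b) holds whenever $v$ is lower semicontinuous on $\Theta$.
If $\pi$ and $q$ are continuous on $\R^d$, then also $\e=\e^*$.
So Theorem~\ref{thm:mhi} contains \citep[Theorem 3]{BrownJones2024}, without its Lipschitz, boundedness, and attainment assumptions.

\section{The convergence rate at exceptional times}
\label{sec:sharp}

Parts (ii) and (iii) of Theorem~\ref{thm:main} cannot be improved, even for uniformly ergodic MHI samplers in one dimension.

\begin{theorem}
\label{thm:sharp}
Let $\Pi$ be uniform on $\Theta=[0,1)$.
In each case below there is an MHI sampler with $1/2\le q\le3/2$ on $\Theta$ that has the stated properties.
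\begin{enumerate}
\item[(a)] Given a thin set $S$ and any positive numbers $(\varepsilon_t)_{t\ge1}$, the sampler has $r(0)=1/2$ and
\[
\W_{\rho_0}(P^t(0,\cdot),\Pi)\le\varepsilon_t\quad\text{for all }t\in S.
\]
\item[(b)] Given a nondecreasing $\omega:(0,1]\to(0,\infty)$ with $\inf_h\omega(h)/h^\alpha>0$ for every $\alpha>0$, the sampler has $\norm{J(\cdot+z)-J}_{L^1}\le C\omega(|z|)$ for some $C$ and all $0<|z|\le1$, and
\[
\liminf_{t\to\infty}\W_{\rho_0}(P^t(0,\cdot),\Pi)^{1/t}=0<r(0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Together with Theorem~\ref{thm:main}(ii), part (a) characterizes the sets of times that determine the rate.
An infinite set $S$ satisfies
\[
\limsup_{t\to\infty,\ t\in S}\W_{\rho_0}(P^t(\theta,\cdot),\Pi)^{1/t}=\lim_{t\to\infty}\TV{P^t(\theta,\cdot)-\Pi}^{1/t}
\]
for all samplers and points satisfying \eqref{A} if and only if $\sum_{t\in S}1/t=\infty$.

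The failure is not special to the point $0$.
In both constructions $q$ is maximal at $0$, so \eqref{eq:ST} gives $\TV{P^t(\theta,\cdot)-P^t(0,\cdot)}\le R(\theta)^t$.
Also $R(\theta)<r(\theta)$ whenever $v(\theta)>\e$, which holds almost everywhere in both constructions.
Hence the Wasserstein rate fails to exist at almost every point in (b), and in (a) when $S$ is infinite and $\varepsilon_t^{1/t}\to0$.

\section{Final remarks}
\label{sec:final}

For a Metropolis-Hastings sampler with a bounded proposal density, passing from total variation to a Wasserstein distance never improves the geometric rate from any initial point.
Any gain lies in subexponential factors or on a thin set of times.
These factors may still matter in high dimensions, where $\sigma_\theta$ in Corollary~\ref{cor:explicit} can be large.
Formula \eqref{eq:rate} is explicit for the MHI sampler, but we do not evaluate it for RWM or MALA.
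We have also not treated proposals without a Lebesgue density, such as componentwise updates, or Wasserstein distances of order greater than one.

\appendix

\section{Proof of Theorem~\ref{thm:main}(iii)}
\label{app:holder}

It suffices to prove the lower bound for $\rho=\rho_0$ and $r>0$.
Let $L$ and $\alpha$ be H\"older constants for $J$.
The next lemma shows that a small Wasserstein distance at one time forces a small bias over a window of later times.
It uses a Laplace kernel, as does the proof of \citep[Theorem 3]{BrownJones2024}.

\begin{lemma}
\label{lem:smooth}
For each $\varphi\in\Lip_{\rho_0}$ there is $C<\infty$ such that, for all integers $t\ge1$ and $0\le s\le t$ and all $h\in(0,1]$,
\[
|\mu_{t+s}\varphi|\le3h^{-1}w_t+Ct^2r^th^{\alpha/4}.
\]
\end{lemma}

\begin{proof}
Constants $C$ may change from line to line, but do not depend on $t,s,h$.
Let $\psi=P^s\varphi$, so that $\mu_{t+s}\varphi=\mu_t\psi$.
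For $x,y\in\Theta$, let $\Delta(x,y)=\norm{k(x,\cdot)-k(y,\cdot)}_1$.
Since $|R(x)-R(y)|\le\Delta(x,y)$, every Borel $g:\Theta\to[0,1]$ satisfies
\[
|Pg(x)-Pg(y)|\le|g(x)-g(y)|+2\Delta(x,y).
\]
Iterating, and using $\rho_0(x,y)\le|x-y|^\alpha$, we obtain
\begin{equation}
|\psi(x)-\psi(y)|\le C|x-y|^\alpha+2s\Delta(x,y).
\label{eq:psi}
\end{equation}

Let $M(x,y)=\min\{J(x,y),J(y,x)\}$.
This equals $\pi(x)k(x,y)\pi(y)$ on $\Theta^2$ and vanishes elsewhere.
For $x,y\in\Theta$, the triangle inequality gives
\[
\pi(y)\Delta(x,y)\le|\pi(x)-\pi(y)|+\int|M(x,y')-M(y,y')|\,dy'.
\]
Since $\pi$ is a marginal of $J$, we have $\norm{\pi(\cdot+z)-\pi}_{L^1}\le L|z|^\alpha$.
Shifting the first argument of $M$ by $z$ changes it by at most $2L|z|^\alpha$ in $L^1$.
Therefore
\begin{equation}
\int_{\{y\in\Theta:\ y+z\in\Theta\}}\Delta(y+z,y)\,\pi(y)\,dy\le3L|z|^\alpha.
\label{eq:Delta}
\end{equation}

Let $\eta_h$ be the probability density on $\R^d$ proportional to $e^{-|z|/h}$.
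Put $\pi_h=\eta_h*\pi$ and $\psi_h=(\eta_h*(\psi\pi))/\pi_h$.
We have $\int|z|^\alpha\eta_h(z)\,dz=Ch^\alpha$, and so $\norm{\pi-\pi_h}_{L^1}\le Ch^\alpha$.
Also $0\le\psi_h\le1$ and $\psi_h(y)\ge e^{-2|x-y|/h}\psi_h(x)$, so $\psi_h$ is $2/h$-Lipschitz on $\R^d$.
By \eqref{eq:psi} and \eqref{eq:Delta},
\begin{align*}
\norm{\psi-\psi_h}_2^2
&\le\norm{\psi-\psi_h}_1
\le\norm{\pi-\pi_h}_{L^1}+\int_\Theta|\psi-\psi_h|\,\pi_h\,dx\\
&\le Ch^\alpha+\int_\Theta\int_\Theta\eta_h(x-y)\,|\psi(x)-\psi(y)|\,\pi(y)\,dy\,dx
\le Cth^\alpha.
\end{align*}

To account for the atom of $\mu_t$ at $\theta$, define
\[
\chi=\psi_h+(\psi(\theta)-\psi_h(\theta))\,(1-|\cdot-\theta|/h)_+.
\]
Then $\chi(\theta)=\psi(\theta)$, $-1\le\chi\le2$, and $\chi$ is $3/h$-Lipschitz for $\rho_0$.
Since $\pi_{\sqrt h}\le Ch^{-d/2}$,
\[
\Pi(|\cdot-\theta|\le h)\le\norm{\pi-\pi_{\sqrt h}}_{L^1}+Ch^{d/2}\le Ch^{\alpha/2}.
\]
Hence $\norm{\psi-\chi}_2\le Ct^{1/2}h^{\alpha/4}$.
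By \eqref{eq:decomp},
\[
|\mu_t\psi|\le|\mu_t\chi|+\norm{u_t-a^t}_2\norm{\psi-\chi}_2,
\]
and $\norm{u_t-a^t}_2\le Ctr^t$.
The lemma follows.
\end{proof}

Suppose that $\liminf_tw_t^{1/t}<r$.
Then there are $\kappa\in(0,1)$ and an infinite set $T$ with $w_t\le(\kappa^2r)^t$ for $t\in T$.
Take $h=\kappa^t$ in Lemma~\ref{lem:smooth} and put $c_1=\kappa^{\alpha/4}r$.
For each $\varphi\in\Lip_{\rho_0}$, we get $|\mu_{t+s}\varphi|\le Ct^2c_1^t$ for $t\in T$ and $0\le s\le t$.

Choose $c\in(c_1,r)$ and $\delta\in(0,1]$ with $c^{1+\delta}>c_1$.
Then $c^{-n}|\mu_n\varphi|$ is bounded on the set $T_\delta$ in \eqref{eq:windows}.
This set is not thin and does not depend on $\varphi$.
Proposition~\ref{prop:core} gives $r\le c$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

Here $v=q$, and in both parts $q$ is maximal at $0$.
Then $R(0)=0$, and by \eqref{eq:ST} the measure $P^t(0,\cdot)$ has density
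\begin{equation}
y\mapsto\int_0^{q(y)}t\ell(u)^{t-1}\,du.
\label{eq:density}
\end{equation}
Suppose $[0,1)$ is partitioned into intervals of length at most $\varepsilon$, and \eqref{eq:density} has the same average on each.
Then $P^t(0,\cdot)$ and $\Pi$ give equal mass to each interval, and coupling within intervals gives $w_t\le\varepsilon$.

\subsection*{Part (a)}

We take $q=3/2-V$, where $V:[0,1)\to[0,1]$ is uniformly distributed under $\Pi$ and $V(0)=0$.
Then $r(0)=1/2$ by Theorem~\ref{thm:mhi}.
Also $\ell(u)=(3/2-u)^2/2$ on $[1/2,3/2]$, so \eqref{eq:density} is an affine function of $V^{2t-1}$.
It therefore suffices to find $V$ such that, for each $t\in S$, the function $V^{2t-1}$ has average $1/(2t)$ on every interval of some partition of mesh at most $\varepsilon_t$.
Let $D=\{2t-1:t\in S\}$, which is thin, and let $D_N=\{0\}\cup(D\cap[N,\infty))$.

\emph{Step 1: a tree of functions.}
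We construct integers $1=N_0<N_1<\cdots$ and a finitely branching tree of Borel functions on $[0,1]$, whose root is the constant $1$.
Each function is bounded away from zero and is the sum of its children.
Each function $F$ at depth $n$ satisfies
\begin{equation}
\int_0^1x^jF(x)\,dx=\frac1{j+1}\int_0^1F(x)\,dx\quad\text{for all }j\in D_{N_n}.
\label{eq:tree}
\end{equation}

Suppose depth $n-1$ has been constructed.
Put $\tau=1-2^{-n}$ and $K_{n,i}=[i2^{-n},(i+1)2^{-n})$ for $0\le i\le2^n-2$.
These intervals partition $[0,\tau)$.
For $F$ at depth $n-1$, let
\[
p_i=\frac{\int_{K_{n,i}}F}{\int_0^\tau F}>0,
\qquad
g_i=\tau F\,(I_{K_{n,i}}-p_iI_{[0,\tau)}).
\]
Then $\sum_ig_i=0$, $\int g_i=0$, and $p_iF+g_i\ge2^{-n}p_iF$.

By Lemma~\ref{lem:correction}, if $N_n>N_{n-1}$ is large enough, there are functions $\tilde g_i$, as small as we like in the supremum norm, with $\int(g_i-\tilde g_i)x^j\,dx=0$ for $j\in D_{N_n}$.
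Replacing the last one by minus the sum of the others, we may assume $\sum_i\tilde g_i=0$.
One $N_n$ serves for all of the finitely many $F$.
Define the children of $F$ by
\[
F_i=p_iF+g_i-\tilde g_i,
\]
taking the $\tilde g_i$ so small that $|\tilde g_i|\le2^{-n-1}p_iF$.
The $F_i$ are bounded away from zero and sum to $F$.
They satisfy \eqref{eq:tree}, because $\int x^jF_i=p_i\int x^jF$ for all $j\in D_{N_n}$, including $j=0$.
Finally,
\begin{equation}
F_i/F\ge1-2\cdot2^{-n}\quad\text{on }K_{n,i}.
\label{eq:reveal}
\end{equation}

\emph{Step 2: a random path.}
Let $X$ be uniform on $[0,1]$.
Given $X=x$, descend the tree by moving from $F$ to $F_i$ with probability $F_i(x)/F(x)$, and let $Z_n$ be the index chosen at step $n$.
The conditional probability of reaching $F$ is $F(x)$.
So \eqref{eq:tree} says that
\[
\mathbb{E}[X^j\mid Z_1,\ldots,Z_n]=\frac1{j+1}\quad\text{for }j\in D_{N_n}.
\]
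By \eqref{eq:reveal}, $\mathbb{P}(X\notin K_{n,Z_n})\le3\cdot2^{-n}$.
The Borel-Cantelli lemma gives $X=\lim_n2^{-n}Z_n$ almost surely.

\emph{Step 3: coding by intervals.}
Let $B_1,B_2,\ldots$ be independent fair bits, independent of everything above.
Choose strictly increasing positive integers $M_t$ with $2^{-M_t}\le\varepsilon_t$, and let $n(t)$ be the largest $n$ with $N_n\le2t-1$.
The finite $\sigma$-fields
\[
\mathcal{G}_t=\sigma(Z_1,\ldots,Z_{n(t)},B_1,\ldots,B_{M_t})
\]
are increasing, and the atoms of $\mathcal{G}_t$ have probability at most $\varepsilon_t$.
For $t\in S$ we have $2t-1\in D_{N_{n(t)}}$, so $\mathbb{E}[X^{2t-1}\mid\mathcal{G}_t]=1/(2t)$.

Represent the atoms of $\mathcal{G}_1,\mathcal{G}_2,\ldots$ by nested partitions of $[0,1)$ into half-open intervals, with lengths equal to their probabilities.
This realizes the sequences $(Z_n)$ and $(B_n)$, with their joint law, on $([0,1),\Pi)$.
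On this space define $V=\lim_n2^{-n}Z_n$, and set $V=0$ at the point $0$ and wherever the limit fails to exist.
Then $(V,(Z_n),(B_n))$ has the law of $(X,(Z_n),(B_n))$, so $V$ has the required properties. \qed

\subsection*{Part (b)}

To a Borel function $g:[0,1)\to[1/2,1]$ with $g(0)=1$, associate the proposal density $q=g+1-\Pi g$, which takes values in $[1/2,3/2]$.
Let $\mu_t[g]$ be the corresponding measure $P^t(0,\cdot)-\Pi$, and let $\ell_g(u)=\int(g-u)_+\,d\Pi$.
Up to an additive constant, \eqref{eq:density} equals $\int_{1/2}^{g(y)}t\ell_g(u)^{t-1}\,du$.
Since $|\ell_g-\ell_{g'}|\le\norm{g-g'}_1$, the map $g\mapsto\mu_t[g]$ is continuous from $L^1$ to total variation for each fixed $t$.

Let $e_n=1/2+2^{-n}$ and $g_1\equiv1$.
We construct decreasing step functions $g_n$ with values in $\{e_1,\ldots,e_n\}$ and with $g_n(0)=1$.
Given $g_n$, put $\delta=e_n-e_{n+1}$, and for a large integer $t$ let
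\[
m=(2/\delta)(1+\delta/4)^{-(t-1)}.
\]
Take $t$ large enough that $m\le2^{-n-2}$ and that $[0,1)$ can be partitioned into at most $2\exp(nt)$ intervals of length at most $\exp(-nt)$, on each of which $g_n$ is constant.
Call these intervals cells.

\emph{Balancing the cells.}
For $\beta\in[m,2m]^n$, obtain $g^\beta$ from $g_n$ as follows: in every cell where $g_n=e_j$, lower the value to $e_{n+1}$ on the rightmost fraction $\beta_j$ of the cell.
Define
\[
A_j(\beta)=\int_{e_{n+1}}^{e_j}t\,\ell_{g^\beta}(u)^{t-1}\,du,\qquad1\le j\le n.
\]
Since $\Pi(g^\beta\ge e_n)\ge1/2$ and $\ell_{g^\beta}(e_n)\le1$,
\[
\ell_{g^\beta}(e_n-\delta/2)\ge\ell_{g^\beta}(e_n)+\delta/4\ge(1+\delta/4)\,\ell_{g^\beta}(e_n).
\]
Moreover, $A_n\ge(\delta/2)\,t\,\ell_{g^\beta}(e_n-\delta/2)^{t-1}>0$ and $0\le A_j-A_n\le t\,\ell_{g^\beta}(e_n)^{t-1}$.
Hence $A_n\le A_j\le(1+m)A_n$, and the continuous map
\[
\beta\mapsto\left(1-(1-m)\frac{A_n(\beta)}{A_j(\beta)}\right)_{j=1}^n
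\]
sends $[m,2m]^n$ into itself.
By Brouwer's theorem it has a fixed point $\beta$.
Set $g_{n+1}=g^\beta$.

Up to a common additive constant, the average of \eqref{eq:density} over a cell where $g_n=e_j$ is now $(1-\beta_j)A_j=(1-m)A_n$.
This does not depend on the cell.
So the sampler associated with $g_{n+1}$ has $w_t\le\exp(-nt)$.

\emph{Choosing $t$.}
Extend $d_n=g_n-g_{n+1}$ by zero to $\R$.
It has integral at most $m$ and total variation at most $2\exp(nt)$.
For any $\alpha\in(0,1)$, therefore,
\[
\norm{d_n(\cdot+h)-d_n}_{L^1}\le2\min\{m,\exp(nt)|h|\}\le2m^{1-\alpha}\exp(\alpha nt)|h|^\alpha.
\]
Fix $\alpha$, depending only on $n$, with $\exp(\alpha n)<(1+\delta/4)^{1-\alpha}$.
The coefficient of $|h|^\alpha$ then tends to zero as $t\to\infty$.
By the assumption on $\omega$ and the continuity noted above, we may choose $t=t_n$, larger than all earlier $t_i$, so that
\begin{align*}
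\norm{d_n(\cdot+h)-d_n}_{L^1}&\le2^{-n}\omega(|h|)&&\text{for }0<|h|\le1,\\
\TV{\mu_{t_i}[g_{n+1}]-\mu_{t_i}[g_n]}&\le2^{-n}\exp(-it_i)&&\text{for }i<n.
\end{align*}

\emph{The limit.}
Let $g=\lim_ng_n$.
Its sampler satisfies $w_{t_n}\le2\exp(-nt_n)$ for all $n$, so $\liminf_tw_t^{1/t}=0$.
We have $q=(2-\Pi g)I_\Theta-\sum_nd_n$ and $J(x,y)=I_\Theta(x)q(y)$.
Thus, for $0<|z|\le1$,
\[
\norm{J(\cdot+z)-J}_{L^1}\le C'|z|+\omega(|z|)\le C\omega(|z|).
\]
The set modified at stage $n$ has measure in $(0,2^{-n-1}]$.
So $\essinf g=1/2$, while $g>1/2$ almost everywhere by the Borel-Cantelli lemma.
In particular, the proposal is not $\Pi$, and $r(0)=1-\e>0$ by Theorem~\ref{thm:mhi}. \qed

\section{Technical Lemmas}

Lemma~\ref{lem:product} and the coefficient bound in Lemma~\ref{lem:correction} are forms of the estimate of Clarkson and Erd\H{o}s \citep{Clarkson1943}.
Lemma~\ref{lem:moments} is a form of the theorem on bounded moments \citep{Mikusinski1953}.

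\begin{lemma}
\label{lem:product}
For every $\eta>0$ there is $\delta>0$ such that, for every finite $A\subset\N$ with $\sum_{j\in A}1/j\le\delta$ and every $t\in\N$,
\[
\prod_{j\in A\setminus\{t\}}\frac{j+t+1}{|j-t|}\le e^{\eta t}.
\]
\end{lemma}

\begin{proof}
Let $\delta\le1$.
A factor with $j>2t$ is at most $1+6t/j$, so these factors contribute at most $e^{6\delta t}$.
The number $n$ of other factors is at most $2\delta t$.
Their numerators are at most $4t$, and the $i$-th smallest of their denominators is at least $i/2$.
If $n\ge1$, their product is at most
\[
(8t)^n/n!\le(8et/n)^n\le(4e/\delta)^{2\delta t},
\]
since $x\mapsto(8et/x)^x$ increases on $(0,8t]$.
Choose $\delta$ with $6\delta+2\delta\log(4e/\delta)\le\eta$.
\end{proof}

\begin{lemma}
\label{lem:moments}
Let $\xi$ be a finite signed measure on $[-1,1]$ and let $c\in(0,1)$.
Suppose $S\subseteq\N$ is not thin, its elements have a common parity, and $|\int s^t\,\xi(ds)|\le Kc^t$ for some $K<\infty$ and all $t\in S$.
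Then for every $t\in\N$ of that parity,
\[
\left|\int s^t\,\xi(ds)\right|\le|\xi|([-1,1])\,c^t.
\]
\end{lemma}

\begin{proof}
We may assume $|\xi|([-1,1])=1$.
Let $p\in\{0,1\}$ be the parity, and define
\[
F(z)=\int_{s\ne0}\operatorname{sgn}(s)^p\,|s|^z\,\xi(ds),\qquad\operatorname{Re}z>0.
\]
This function is holomorphic, is bounded by $1$, and equals the $t$-th moment at integers $t$ of parity $p$.
Put $\gamma=-\log c$.
Let $\tau$ be the largest number in $[0,\gamma]$ such that $|F(z)|\le e^{-\tau\operatorname{Re}z}$ on the half-plane.
We must show $\tau=\gamma$.

Otherwise, put $\eta=(\gamma-\tau)/2$ and $G(z)=e^{\tau z}F(z)$.
Then $|G|\le1$, and $|G(t)|\le Ke^{-2\eta t}$ on $S$.
Take $\delta$ from Lemma~\ref{lem:product}.
For each $N>1/\delta$, choose a finite set $A\subset S\cap[N,\infty)$ with $\delta-1/N\le\sum_{j\in A}1/j\le\delta$.
Define
\[
B_j(z)=\frac{j-z}{j+z},
\qquad
H(z)=\sum_{t\in A}G(t)\prod_{j\in A\setminus\{t\}}\frac{B_j(z)}{B_j(t)}.
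\]
On the half-plane $|B_j|\le1$, so Lemma~\ref{lem:product} gives $|H|\le\zeta_N$, where $\zeta_N=K\sum_{t\ge N}e^{-\eta t}$.
The function $G-H$ vanishes on $A$.
Applying the Schwarz lemma once for each of these zeros gives
\[
|G(z)|\le\zeta_N+(1+\zeta_N)\prod_{j\in A}|B_j(z)|.
\]
For fixed $z$ we have $\log|B_j(z)|=-2\operatorname{Re}z/j+O(j^{-2})$ as $j\to\infty$.
Letting $N\to\infty$ gives $|G(z)|\le e^{-2\delta\operatorname{Re}z}$.
This contradicts the maximality of $\tau$.
\end{proof}

\begin{lemma}
\label{lem:correction}
Let $D\subset\N$ be thin and put $D_N=\{0\}\cup(D\cap[N,\infty))$.
Let $\tau\in(0,1)$ and $\zeta>0$, and let $g\in L^1[0,1]$ have integral zero and vanish on $[\tau,1]$.
For all sufficiently large $N$, there is a Borel function $\tilde g$ with $|\tilde g|\le\zeta$ and
\[
\int_0^1(g(x)-\tilde g(x))\,x^j\,dx=0\quad\text{for all }j\in D_N.
\]
\end{lemma}

\begin{proof}
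We use M\"untz's distance formula \citep[Section 4.2]{Borwein1995}.
For a finite set $A\subset\N$ and $n\in\N\setminus A$, the distance in $L^2[0,1]$ from $x^n$ to the span of $\{x^i:i\in A\}$ is
\[
\frac1{\sqrt{2n+1}}\prod_{i\in A}\frac{|i-n|}{i+n+1}.
\]
Choose $\eta>0$ with $e^\eta\tau<1$, take $\delta$ from Lemma~\ref{lem:product}, and let $N\ge1$ satisfy $\sum_{j\in D,\,j\ge N}1/j\le\delta$.

Let $h(x)=\sum_jh_jx^j$ be a real polynomial with exponents in $D_N$.
Its primitive $\sum_jh_jx^{j+1}/(j+1)$ has $L^2$ norm at most $\norm{h}_{L^1}$.
Apply the distance formula to this primitive, with $n=j+1$ and $j\ge N$.
The exponent $i=1$ contributes the factor $j/(j+3)\ge1/4$, and Lemma~\ref{lem:product} controls the other factors.
We obtain
\[
|h_j|\le4(j+1)\sqrt{2j+3}\,e^{\eta(j+1)}\norm{h}_{L^1}\quad\text{for }j\ge N.
\]
Since $\int g=0$ and $e^\eta\tau<1$, for all large $N$ and every such $h$,
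\[
\left|\int_0^1gh\,dx\right|\le\norm{g}_{L^1}\sum_{j\ge N}|h_j|\tau^j\le\zeta\norm{h}_{L^1}.
\]
By the Hahn-Banach theorem, $h\mapsto\int gh$ extends to a functional of norm at most $\zeta$ on $L^1[0,1]$.
Take $\tilde g$ to be a function representing it.
\end{proof}

\end{document}
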